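# On the order of exact completely positive formulations of association schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk and Pasechnik described the convex hull of all relabelings of an association scheme on $n$ points using a completely positive matrix of order $n^2$. We study how small this order can be.

For one class of bounded valency we reduce it to $O(n^{3/2})$; this covers the traveling salesman and cycle covering problems. For the scheme of the complete $p$-partite graph we obtain order $O(n^{5/3}\ln^2 n)$ for every $p$. If the parts have size between $60\ln^2 n$ and $n^{o(1)}$, the least possible order is $n^{3/2+o(1)}$. For the Lee scheme, with all its classes, the least possible order is $n^{2-o(1)}$.

Both lower bounds hold for arbitrary completely positive formulations, without assumptions on rank, symmetry or coefficients.

**Keywords:** association schemes, completely positive programming, extended formulations, traveling salesman problem, maximum $p$-section

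**AMS classification:** 90C25, 90C27, 05E30

## 1 Introduction

Association schemes were used in [11] to obtain a semidefinite programming (SDP) relaxation of the traveling salesman problem (TSP), and the method was developed into a general framework in [10, 9]. These relaxations are not exact. The one for the TSP has unbounded integrality gap [7], and the TSP polytope has no SDP description of polynomial size [12]. For several problems exactness can be restored by integrality constraints [14], at the price of convexity.

An exact convex description was given by de Klerk and Pasechnik [10, Theorem 5.1]. It rests on work of Povh and Rendl [15] and uses a completely positive matrix of order $n^2$. For the complete $p$-partite graph, Burer's theorem [3] gives order $O(np)$. Completely positive descriptions of polynomial order exist for many other polytopes [4].

We know of no smaller published formulations for the TSP or the $p$-partite scheme, and of no lower bounds for these polytopes or the Lee scheme beyond counting dimensions. That count cannot exceed $O(n)$ for the $p$-partite scheme or $O(n^{3/2})$ for the Lee scheme.

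In this paper we reduce the order for the applications in [10], and prove matching lower bounds on the exponent in two cases.

1. A class of valency $\Delta$ has a description of order $O(n^{3/2}\min\{\Delta,\sqrt\Delta\ln^2 n\})$ (Theorem 3.1). This gives $O(n^{3/2})$ for the TSP and for cycle covers, and $O(n^{5/3}\ln^2 n)$ for maximum $p$-section.
2. For the complete multipartite scheme with parts of size $m$, where $60\ln^2n\le m\le n^{o(1)}$, the least order is $n^{3/2+o(1)}$ (Theorem 5.1).
3. For the full Lee scheme the least order is $n^{2-o(1)}$ (Theorem 6.1). Thus no exponent below $2$ is valid for all schemes.

The upper bound writes sparse vectors as quadratic functions of few variables, a device also used by Jain, Lin and Sahai [8]. The lower bounds count linearly independent polynomials, as Radhakrishnan, Sen and Venkatesh did for set membership [16]. That method applies directly only if the vertices are images of rank-one matrices. Our main work is to remove this assumption.

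### Notation

We write $[n]=\{1,\dots,n\}$, and $\Pi_n$ for the set of permutation matrices of order $n$. The completely positive cone $\mathcal C_N$ is generated by the matrices $xx^T$ with $x\in\mathbb R^N_+$. The trace inner product is $\langle\cdot,\cdot\rangle$ and its norm is $\|\cdot\|$. A symmetric matrix $M$ is identified with the quadratic form $M(x)=x^TMx$.

## 2 Preliminaries on completely positive lifts

For $n\times n$ matrices $A_1,\dots,A_d$, put
$$\mathcal P(A_1,\dots,A_d)=\operatorname{conv}\{(P^TA_1P,\dots,P^TA_dP):P\in\Pi_n\}.$$
If $\{I,A_1,\dots,A_d\}$ is an association scheme, we call this the *polytope of the scheme*.

**Definition 2.1.** *A* lift of order $N$ *of a polytope $\mathcal P$ is a representation $\mathcal P=\pi(\mathcal C_N\cap\mathcal L)$, where $\mathcal L$ is an affine subspace and $\pi$ is an affine map. The least such $N$ is denoted by $\operatorname{ord}\mathcal P$.*

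In these terms, [10, Theorem 5.1] gives a lift of order $n^2$ for the polytope of a scheme.

**Example 2.1.** Let $n=pm$ with $p,m\ge2$. For a partition of $[n]$ into $p$ parts of size $m$, let $X_{uu'}=1$ if $u,u'$ share a part, and $X_{uu'}=0$ otherwise. The convex hull $\mathcal Q_{p,m}$ of these matrices is affinely equivalent to the polytope of the complete $p$-partite scheme.

**Example 2.2.** Place $n$ cities bijectively on the cycle $\mathbb Z_n$. For $t=1,\dots,\lfloor n/2\rfloor$, let the zero-one matrix $X_t$ record the pairs of cities at distance $t$. The convex hull $\mathcal T_n$ of the tuples $(X_t)_t$ is the polytope of the Lee scheme. Its projection onto $X_1$ is the TSP polytope.

**Lemma 2.1.** *Let $F_a$ be polynomials of degree at most $2r$ on $\mathbb R^N$, and let $x_b\in\mathbb R^N$. If the matrix $(F_a(x_b))$ has rank at least $R^{2r}$, then $N\ge r(R-3)/2$.*

*Proof.* The rank is at most $\binom{N+2r}{2r}\le(3+2N/r)^{2r}$. □

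## 3 Smaller lifts for classes of low valency

A *program* is a system in real variables that consists of linear equations, conditions $b\in\{0,1\}$, and product constraints $z=by$ with $b$ binary. Its *size* is the number of variables plus the number of product constraints. The next lemma is a form of Burer's theorem [3].

**Lemma 3.1.** *Let a program of size $s$ have a nonempty bounded solution set $S$, and let $\Gamma$ be a polynomial map of degree at most two. Then $\operatorname{conv}\Gamma(S)$ has a lift of order $O(s)$ in which every point of $\Gamma(S)$ has a preimage of rank one.*

*Proof.* Let $R$ bound the absolute values of the variables. We pass to nonnegative variables, including a variable $x_0$ that stands for the constant $1$.

- Write each variable as $y=R(y^+-y^-)$ with $y^++y^-=x_0$.
- For a binary variable $b$, also keep $b\ge0$ and require $b+\bar b=x_0$ and $b\bar b=0$.
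- Replace $z=by$ by $y^+=u+u'$, $u\bar b=u'b=0$ and $z=R(2u-b)$.

We obtain a system $x\ge0$, $Bx=0$, $x^TCx=0$ in $N=O(s)$ variables, where $C$ is symmetric and entrywise nonnegative. Its solutions with $x_0=1$ map onto $S$, and its only solution with $x_0=0$ is zero. Consider
$$\{Y\in\mathcal C_N:\ Y_{00}=1,\ \langle B^TB+C,Y\rangle=0\}.$$
In a completely positive decomposition of such a $Y$, every vector solves the system. Hence this set is the convex hull of the matrices $xx^T$ for solutions with $x_0=1$. Finally, $\Gamma$ is a linear function of $xx^T$. □

We also use Batcher's sorting network [2]. It provides a list of $O(n\ln^2n)$ transpositions such that every permutation of $[n]$ is the product of a sublist. Give each transposition a binary variable $b$, and let it replace two entries $(y_1,y_2)$ by $(y_1+z,y_2-z)$, where $z=b(y_2-y_1)$. These binary variables select an arbitrary $P\in\Pi_n$. A program can then multiply a vector by $P$, or by $P^T$ using the reversed list, at a cost of $O(n\ln^2n)$.

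**Theorem 3.1.** *Let $A_1,\dots,A_d$ be zero-one matrices of order $n$ with constant row sums $\Delta_1,\dots,\Delta_d\ge1$. Then*
$$\operatorname{ord}\mathcal P(A_1,\dots,A_d)=O\Big(n^{3/2}\sum_{i=1}^d\min\{\Delta_i,\sqrt{\Delta_i}\,\ln^2n\}\Big).$$

*Proof.* It suffices to treat one matrix $A$ with row sums $\Delta$, since the programs for different matrices can share the variables that select $P$.

Write $A=R_1+\dots+R_\Delta$, where each $R_t$ has a single one in every row, and put $\omega=(1,\dots,n)^T$. At a cost of $O(\Delta n\ln^2n)$ the program computes the vectors $z^{(t)}=P^TR_tP\omega$. The numbers $z_i^{(1)},\dots,z_i^{(\Delta)}$ are the positions of the ones in row $i$ of $P^TAP$.

Take buckets $B_1,\dots,B_b\subseteq[n]$, with $\Delta\le b\le2\Delta$, such that any $\Delta$ elements of $[n]$ can be assigned to distinct buckets containing them. Let $W_\beta$ be a square matrix of order $\lceil\sqrt{|B_\beta|+1}\,\rceil$ that contains each element of $B_\beta$ once and has zeros elsewhere.

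For every row $i$ and bucket $\beta$, introduce binary vectors $u^{i\beta},v^{i\beta}$ whose entries sum to one. Computing $(u^{i\beta})^TW_\beta v^{i\beta}$ costs $O(\sqrt{|B_\beta|+1})$, because $W_\beta v^{i\beta}$ is linear. Using one further network per row, require these $b$ numbers to be a permutation of $(z_i^{(1)},\dots,z_i^{(\Delta)},0,\dots,0)$. Every $P$ extends to a solution, and every solution satisfies
$$(P^TAP)_{ij}=\sum_\beta\ \sum_{(a,a'):\,(W_\beta)_{aa'}=j}u^{i\beta}_av^{i\beta}_{a'}.$$
Lemma 3.1 gives a lift of order $O(\Delta n\ln^2n+n\sum_\beta\sqrt{|B_\beta|+1})$.

Taking $\Delta$ buckets equal to $[n]$ yields $O(\Delta n^{3/2})$.

Alternatively, take $b=2\Delta$ and put each element into $g=\lceil\log_2(8n\Delta)\rceil$ independently chosen random buckets. Hall's condition fails for some set of at most $\Delta$ elements with probability at most $\sum_{s=1}^{\Delta}n^s(2\Delta)^s2^{-gs}<1$. By the Cauchy–Schwarz inequality, $\sum_\beta\sqrt{|B_\beta|+1}\le\sqrt{2\Delta(gn+2\Delta)}$, which gives the second bound. □

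### 3.1 The traveling salesman and cycle covering problems

**Corollary 3.1.** *The TSP polytope, and the polytope of covers by $k$ disjoint cycles of length $n/k\ge3$, have explicit lifts of order $O(n^{3/2})$. For the TSP this order is optimal among lifts in which every vertex has a preimage of rank one.*

*Proof.* Apply the first construction with $\Delta=2$. Conversely, suppose that each tour has a preimage $xx^T$. The product of the $n$ edge coordinates of a tour is a polynomial of degree at most $2n$ in $x$. It equals one on that tour and zero on the others. Apply Lemma 2.1 with $r=n$ and rank $(n-1)!/2$. □

### 3.2 Max-$p$-section

**Corollary 3.2.** *For $n=pm$,*
$$\operatorname{ord}\mathcal Q_{p,m}=O(\min\{np,\ n^{3/2}\sqrt m\,\ln^2n\})=O(n^{5/3}\ln^2n).$$

*Proof.* For the first term, apply Lemma 3.1 to $np$ assignment variables. For the second, use Theorem 3.1 with $\Delta=m-1$. The last estimate follows by distinguishing $p\le n^{2/3}$ from $p>n^{2/3}$. □

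## 4 From arbitrary lifts to quadratic forms

In a general lift, the preimage of a vertex is a sum of many matrices $xx^T$, and each might account for only a few coordinates of the vertex. We show that certain faces force one summand to account for many.

Let $E$ be a finite set of *marks*. Let $\mathcal W$ be a finite set, each element $w$ of which carries a nonempty set $E(w)\subseteq E$.

**Definition 4.1.** *A polytope has $k$* exclusive copies *of $\mathcal W$ if there are vertices $X(\mathbf w)$ for $\mathbf w\in\mathcal W^k$, and affine functions $y_{s,e}$ $(s\in[k],\ e\in E)$ that are zero-one valued on all vertices, with the following properties.*

*(1) $y_{s,e}(X(\mathbf w))=1$ if and only if $e\in E(w_s)$.*

*(2) For each $\mathbf w$ there is a face $\mathcal G_{\mathbf w}$ that contains $X(\mathbf w')$ whenever $\mathbf w'$ differs from $\mathbf w$ in at most one position. At each vertex of this face, for all but at most one $s$, we have $y_{s,e}=1$ for every $e\in E(w_s)$.*

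**Lemma 4.1.** *Suppose that $\mathcal P$ has $k$ exclusive copies of $\mathcal W$ and a lift of order $N-1$, where $2^k>N^2$. Then there are a set $\mathcal V\subseteq\mathcal W$ with $|\mathcal V|\ge|\mathcal W|/k$, vectors $x_w\in\mathbb R^N$ and quadratic forms $M_e$ $(e\in E)$ such that, for all $w\in\mathcal V$:*

*(a) $0\le M_e(x_w)\le1$ for all $e$, and $M_e(x_w)=0$ for $e\notin E(w)$;*

*(b) $M_e(x_w)\ge N^{-4}$ for at least half of the marks $e\in E(w)$.*

*Proof.* Replacing $Y$ by $1\oplus Y$, we get a lift $\pi(\mathcal C_N\cap\mathcal L)$ with $Y_{00}=1$ on $\mathcal L$. Choose a preimage of each $X(\mathbf w)$. By Carathéodory's theorem it is a sum of at most $N^2$ matrices $xx^T$; call these vectors $x$ the *atoms* of $\mathbf w$. Let $\mathcal K\subseteq\mathcal C_N$ be the polyhedral cone generated by the matrices $xx^T$ of all atoms.

Fix $\mathbf w$ and $\mathbf e\in E(w_1)\times\dots\times E(w_k)$. Take an affine function $g$ that vanishes on $\mathcal G_{\mathbf w}$ and is at least $k$ at all other vertices. Then
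$$f=1-\sum_{s=1}^k(1-y_{s,e_s})+g$$
is nonnegative on $\mathcal P$. If $\mathbf w'$ agrees with $\mathbf w$ outside position $s$, then $f(X(\mathbf w'))$ is one if $e_s\in E(w'_s)$ and zero otherwise.

We now argue as in the factorization theorems of [17, 6]. The function $f\circ\pi$ is nonnegative on the nonempty polyhedron $\mathcal K\cap\mathcal L$. By linear programming duality, there is a form $M_{\mathbf w,\mathbf e}$ that is nonnegative at all atoms and satisfies $\langle M_{\mathbf w,\mathbf e},Y\rangle=f(\pi(Y))$ on $\mathcal L$. (A nonnegative constant term is absorbed using $Y_{00}=1$.) The values of this form at the atoms of any $\mathbf w'$ therefore sum to $f(X(\mathbf w'))$.

In particular, for each $\mathbf e$, some atom $x$ of $\mathbf w$ has $M_{\mathbf w,\mathbf e}(x)\ge N^{-2}$. One atom $x(\mathbf w)$ has this property for at least a fraction $N^{-2}>2^{-k}$ of all tuples $\mathbf e$. These tuples lie in the product of their $k$ projections. So for some position $s=s(\mathbf w)$, the projection contains more than half of $E(w_s)$.

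By averaging, we may fix $s$ and the entries of $\mathbf w$ outside position $s$ so that $s(\mathbf w)=s$ for at least $|\mathcal W|/k$ choices $w$ of the remaining entry. These choices form $\mathcal V$, and we put $x_w=x(\mathbf w)$.

Let $\mathcal M_e$ consist of the forms $M_{\mathbf w,\mathbf e}$ for these $\mathbf w$ and all $\mathbf e$ with $e_s=e$. Each of them satisfies (a) at every $x_{w'}$ with $w'\in\mathcal V$. From $\mathcal M_e$ choose a basis of its span with maximum absolute determinant. By Cramer's rule, every member of $\mathcal M_e$ is a combination of this basis with coefficients in $[-1,1]$. At each $x_{w'}$ it is therefore at most the sum of the basis forms. The basis has at most $N^2$ elements, so $N^{-2}$ times their sum is a form $M_e$ as required. □

## 5 The complete multipartite scheme

Consider $L$ layers of $p$ vertices each. A *transversal partition* divides these vertices into $p$ blocks, each with one vertex from every layer. We label each block by its vertex in layer 1. If $H$ is a graph without edges inside layers, a *factor* of $H$ is a transversal partition into cliques.

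We need a graph with many isolated factors. We find one by a first-moment computation with a planted solution, a method familiar from random constraint satisfaction [1].

**Lemma 5.1.** *Let $p$ be large and $L=\lceil10\ln p\rceil+1$. There are a graph $H$ and a set $\mathcal W$ of at least $p!/4^p$ factors of $H$ such that:*

*(1) distinct members of $\mathcal W$ induce distinct matchings between layers 1 and 2;*

*(2) each member of $\mathcal W$ differs from every other factor of $H$ in more than $p/2$ blocks.*

*Proof.* The sequence $\theta_t=(t!)^{1/t}$ is increasing, with $t/\exp(1)\le\theta_t\le t$ and $\theta_t\sim t/\exp(1)$. Put
$$Q=\theta_p^{(L-2)/(L-1)}\ge\exp(-0.1)\,\theta_p.$$
Join vertices in different layers independently with probability $Q^{-2/L}$. The expected number of factors is $(p!)^{L-1}Q^{-p(L-1)}=p!$.

Condition on a given transversal partition $w$ being a factor. A block of another transversal partition has a *type* $\lambda$. This is the partition of $[L]$ in which two layers are equivalent if the block's vertices in those layers lie in the same block of $w$.

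Suppose that $\lambda$ has $c$ classes, of sizes $s_i$, and put $x=L-\max s_i$ and $z=L-c$. Then $c-1\le x$ and $\sum s_i^2\le L+(L-x)z$. The block needs $(L^2-\sum s_i^2)/2$ further edges, so it is a clique with probability at most $Q^{-(c-1)-xz/L}$. These events are independent for disjoint blocks.

Next we count the transversal partitions that agree with $w$ outside $t$ given labels and have prescribed types at those labels. Build such a partition layer by layer. In layer $h\ge2$, the vertex of a block is forced unless $h$ is the least element of its class. If $n_h$ blocks are not forced, there are at most $n_h!\le\theta_t^{n_h}$ choices. Also, $\sum_hn_h$ is the sum of $c-1$ over the $t$ blocks. Thus, if the $t$ types range over a set $\Lambda$, the expected number of such factors is at most
$$\Big(\sum_{\lambda\in\Lambda}(\theta_t/Q)^{c-1}Q^{-xz/L}\Big)^t.\tag{1}$$

At most $2L^{2j}$ types have $\min\{x,z\}=j\ge1$. Indeed, such a type is specified either by a partition of the $j$ elements outside a largest class or by a forest with $j$ edges. Since $x+z\ge L-1$, it has $xz/L\ge j/3$. Hence
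$$\sum_{\lambda:\,x,z\ge1}Q^{-xz/(3L)}\le\sum_{j\ge1}2L^{2j}Q^{-j/9}=o(1).\tag{2}$$

For $1\le t\le p/2$ we have $\theta_t/Q\le0.6$ and $\binom pt(\theta_t/Q)^t\le9^t$. Apply (1) to the types with $c\ge2$. The expected number of factors differing from $w$ in between $1$ and $p/2$ blocks is at most
$$\sum_{t\ge1}\big(9\,(0.6^{L-2}+o(1))\big)^t=o(1).$$

Now apply (1) with $t=p$ to the types in which layers 1 and 2 are equivalent. Here $\theta_p/Q=Q^{1/(L-2)}$. The type with one class contributes $1$. The unique type with $z=1$ contributes $Q^{2/L}\le\exp(0.2)$. Every other type contributes at most $Q^{x/(L-2)-xz/L}\le Q^{-xz/(3L)}$. By (2), the expected number of factors with the same matching as $w$ is at most $3^p$.

By Markov's inequality, with conditional probability at least $1/2$, the factor $w$ has property (2) and shares its matching with at most $3^{p+1}$ factors, counting itself. Some graph $H$ therefore has at least $p!/2$ such factors. Keep one for each matching that occurs. □

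**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that $\operatorname{ord}\mathcal Q_{p,m}\ge c_0p^{3/2}$ whenever $m\ge60\ln^2p$. Consequently, if $n=pm$ and $60\ln^2n\le m\le n^{o(1)}$, then*
$$\operatorname{ord}\mathcal Q_{p,m}=n^{3/2+o(1)}.$$

*Proof.* We may assume that $p$ is large and that there is a lift of order $N-1$ with $N\le p^2$. Put $k=\lfloor4\log_2p\rfloor+1$, so that $1+k(L-1)\le m$. Take $k$ copies of the graph $H$ of Lemma 5.1 that share layer 1, whose vertices we call *anchors*. Give each anchor $m-1-k(L-1)$ padding vertices.

Require $X_{uu'}=1$ between an anchor and its padding vertices, and $X_{uu'}=0$ for distinct nonadjacent vertices of the same copy of $H$. This defines a face $\mathcal G$ of $\mathcal Q_{p,m}$. On this face each part has exactly one vertex from every layer, so the vertices of $\mathcal G$ correspond to $k$-tuples of factors. This defines $X(\mathbf w)$ for $\mathbf w\in\mathcal W^k$.

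Let $E$ be the set of pairs between layers 1 and 2, let $E(w)$ be the matching of $w$, and let $y_{s,e}$ be the entry of $X$ at the pair $e$ in copy $s$.

Fix $\mathbf w$. For every anchor $o$, and all non-anchors $u,u'$ from different copies that lie in the part of $o$ in $X(\mathbf w)$, consider
$$1-X_{ou}-X_{ou'}+X_{uu'}.$$
At a vertex, this is zero if at least one of $u,u'$ remains with $o$, and positive otherwise. Setting all these functions to zero defines a face $\mathcal G_{\mathbf w}$ of $\mathcal G$.

This face contains every tuple that changes just one factor of $\mathbf w$. It contains none that changes two, since by Lemma 5.1(2) both would change the block of some common anchor. Thus we have $k$ exclusive copies of $\mathcal W$.

Apply Lemma 4.1 and put $r=\lceil p/2\rceil$. For $w\in\mathcal V$, let $F_w$ be the product of $M_e$ over $r$ marks with $M_e(x_w)>0$. It is nonzero at $x_w$. It is nonzero at no more than $(p-r)!$ of the points $x_{w'}$, since the matching of $w'$ must contain those $r$ marks. Repeatedly choosing a remaining $w$ and deleting these $w'$ gives a nonsingular triangular submatrix of $(F_w(x_{w'}))$ of order at least
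$$\frac{p!}{k\,4^p\,(p-r)!}\ge\frac{(p/32)^r}{k}\ge\Big(\frac{\sqrt p}{6}\Big)^{2r}.$$
Lemma 2.1 gives the lower bound. The matching upper bound is Corollary 3.2. □

## 6 The Lee scheme

For the Lee scheme we replace the triangular submatrix by a spectral estimate. The difficulty is that Lemma 4.1 controls the nonzero values $M_e(x_w)$ only up to polynomial factors.

Let $q\to\infty$ and $\ell=\lfloor q/\ln q\rfloor$, and let $I,J$ be disjoint sets of $\ell$ *sites*. The marks are $E=I\times J\times\mathbb Z_q$. For $v\in\mathbb Z_q^{I\cup J}$ put
$$E(v)=\{(i,j,v_i-v_j):i\in I,\ j\in J\}.$$
The mark $(i,j,t)$ *touches* $i$ and $j$. A *matching* is a set $h$ of marks no two of which touch the same site, and $S(h)$ is the set of sites it touches.

**Lemma 6.1.** *Let $\mathcal V\subseteq\mathbb Z_q^{I\cup J}$ have density $\exp(-o(\ell))$. Suppose that vectors $x_v\in\mathbb R^N$ $(v\in\mathcal V)$ and quadratic forms $M_e$ satisfy condition (a) of Lemma 4.1. Suppose also that, for every $v\in\mathcal V$, we have $M_e(x_v)\ge q^{-9}$ for at least half of the marks in $E(v)$. Then $N\ge q^{2-o(1)}$.*

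*Proof.* Fix $0<\varepsilon<1/10$ and put
$$\eta=16^{-1/\varepsilon},\qquad K=\lfloor\ell/\ln^3q\rfloor,\qquad r=\lfloor K/\ln q\rfloor.$$
Then $r=q^{1-o(1)}$ and $r!=q^{r-o(r)}$. Call $Z\subseteq E$ *thin* if $|Z|\le|E|/\ln^2q$. The marks touching a set of at most $K$ sites form a thin set.

*Step 1: spreading the weights.* Let $t_1=O(\ln q)$ be the least integer with $\ell^2(1-\eta)^{t_1}<q^{-18}$. Consider quadruples $(\mathcal U,F,Z,t)$, where $\mathcal U\subseteq\mathcal V$ is nonempty, all its members agree on the set of sites $F$, and $Z$ is a union of $t$ thin sets, with $0\le t\le t_1$. A mark is *deleted* if it lies in $Z$ or touches $F$. Call the quadruple admissible if
$$\sigma(v):=\sum_{e\text{ not deleted}}M_e(x_v)^2\le\ell^2(1-\eta)^t\qquad(v\in\mathcal U).$$
Choose an admissible quadruple that maximizes $|\mathcal U|\,q^{(1-\varepsilon)|F|+2Kt}$.

Compare it with $(\mathcal V,\emptyset,\emptyset,0)$. Since $|\mathcal U|\le q^{2\ell-|F|}$ and $Kt_1\ln q=o(\ell)$, we get $|F|\ln q=o(\ell)$, and $\mathcal U$ has density $\exp(-o(\ell))$. The deleted marks form a fraction $o(1)$ of $E$.

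For a uniformly random $v\in\mathbb Z_q^{I\cup J}$, the deleted fraction of $E(v)$ has mean $o(1)$, and each coordinate changes it by at most $1/\ell$. By McDiarmid's bounded differences inequality [13], it exceeds its mean by $1/4$ with probability at most $\exp(-\ell/16)$. So some $v\in\mathcal U$ has less than half of $E(v)$ deleted. This $v$ has $\sigma(v)\ge q^{-18}$, whence $t<t_1$.

Put $p_v(e)=M_e(x_v)^2/\sigma(v)$ if $e$ is not deleted and $\sigma(v)>0$, and $p_v(e)=0$ otherwise. From now on $v$ is uniform in $\mathcal U$. Maximality gives
$$\Pr[v|_W=a]\le q^{-(1-\varepsilon)|W|}\quad\text{for all }W\text{ disjoint from }F\text{ and all }a,\tag{3}$$
$$\Pr[\sigma(v)=0\text{ or }p_v(Z')\ge\eta]\le q^{-2K}\quad\text{for all thin }Z'.\tag{4}$$
Here $p_v(Z')$ is the total weight of $Z'$. For (3), restrict $\mathcal U$ to the event and add $W$ to $F$. For (4), restrict $\mathcal U$ to the event, add $Z'$ to $Z$, and increase $t$ by one.

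*Step 2: cells.* For a set or sequence $h$ of marks, write $p_v[h]=\prod_{e\in h}p_v(e)$. Let $\mu_h$ be the measure on $\mathcal U$ with point masses $p_v[h]/|\mathcal U|$, and let $\bar p[h]$ be its total mass.

For each matching $h$ with $|h|\le r$, we form a density-restoring partition as in [5]. First split $\mathcal U$ according to the values on $S(h)$. Then, as long as the remainder $R$ of a piece has $\mu_h(R)\ge q^{-6r}$, choose an inclusion-maximal set $F'$ of sites outside $F\cup S(h)$ for which some assignment $a$ satisfies
$$\mu_h(R\cap\{v|_{F'}=a\})\ge q^{-(1-2\varepsilon)|F'|}\mu_h(R).$$
Remove $C=R\cap\{v|_{F'}=a\}$ from $R$, and call it a *cell of $h$* with *fixed set* $F'$. By the maximality of $F'$,
$$\mu_h(C\cap\{v|_W=a'\})\le q^{-(1-2\varepsilon)|W|}\mu_h(C)\tag{5}$$
for all $W$ disjoint from $F\cup S(h)\cup F'$ and all $a'$.

Since $\mu_h$ is dominated by the uniform distribution, (3) gives $|F'|\le6r/\varepsilon\le K$. The points left outside all cells have total $\mu_h$-mass at most $q^{2r}q^{-6r}=q^{-4r}$.

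*Step 3: good pairs.* Let $\rho$ be a matching of size $r$ with $p_v[\rho]>0$. Call $(v,\rho)$ *good* if, for every $h\subseteq\rho$:

- $\bar p[h]\le q^{-3|h|+4\varepsilon r}$;
- $v$ lies in a cell of $h$, and at most $\varepsilon r$ marks of $\rho\setminus h$ touch its fixed set.

We claim that
$$\sum_{(v,\rho)\text{ good}}\frac{p_v[\rho]}{|\mathcal U|}\ge\frac{3^{-r}}{r!}.\tag{6}$$

For a sequence $h$ of fewer than $r$ marks, the set
$$Z(h)=\{e:\bar p[h,e]>q^{\varepsilon-3}\bar p[h]\}$$
has at most $q^{3-\varepsilon}$ elements, so it is thin. Call $v$ *typical* if $\sigma(v)>0$ and $p_v$ gives weight less than $\eta$ to every $Z(h)$ and to the marks touching any $K$ sites. There are at most $q^{3r}+q^K$ such sets of marks. By (4), at least half of $\mathcal U$ is typical.

Choose $v$ uniformly and, if it is typical, draw $e_1,\dots,e_r$ independently from $p_v$. Given a typical $v$, they form a matching of size $r$ with probability at least $(1-\eta)^r\ge2^{-r}$. Fix a set of indices, and let $h$ be the corresponding subsequence. Three things can go wrong.

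1. More than $\varepsilon r$ terms of $h$ lie in the set $Z(\cdot)$ of their predecessors in $h$. This has probability at most $2^r\eta^{\varepsilon r}=8^{-r}$. Otherwise $\bar p[h]\le q^{-(3-\varepsilon)(|h|-\varepsilon r)}\le q^{-3|h|+4\varepsilon r}$.
2. The subsequence $h$ is a matching and $v$ lies in none of its cells. This has probability at most $|E|^rq^{-4r}\le q^{-r}$.
3. More than $\varepsilon r$ of the other marks touch the fixed set of the cell of $v$. Conditioning on $v$ and $h$ shows that this has probability at most $8^{-r}$.

There are $2^r$ sets of indices. So a good pair results with probability at least $2^{-r-1}-2\cdot4^{-r}-(2/q)^r\ge3^{-r}$, which proves (6).

*Step 4: the rank.* There are $\binom\ell r^2=q^{o(r)}$ possible sets $S(\rho)$. By (6), one of them, say $U$, contributes at least $q^{-r-o(r)}$ to that sum. Form the matrix
$$G_{v\rho}=\sqrt{p_v[\rho]/|\mathcal U|},$$
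where $v\in\mathcal U$ and $\rho$ ranges over the matchings of undeleted marks with $S(\rho)=U$. It arises from $(\prod_{e\in\rho}M_e(x_v))$ by scaling rows. Let $\tilde G$ keep only the entries of $G$ at good pairs. Then
$$\|G\|^2\le1/r!,\qquad\langle G,\tilde G\rangle\ge q^{-r-o(r)}.$$
Put $T=\operatorname{trace}((\tilde G\tilde G^T)^2)$. Von Neumann's trace inequality and two applications of Cauchy–Schwarz give $\langle G,\tilde G\rangle^4\le\operatorname{rank}(G)\,\|G\|^4\,T$. Thus
$$\operatorname{rank}G\ge q^{-2r-o(r)}/T.\tag{7}$$

We have
$$T=\frac1{|\mathcal U|^2}\sum\sqrt{p_v[\rho]\,p_v[\rho']\,p_{v'}[\rho]\,p_{v'}[\rho']},$$
summed over those $v,v',\rho,\rho'$ for which all four pairs are good. The union of $\rho$ and $\rho'$ consists of some number $c$ of alternating cycles, a common mark counting as a cycle of length two.

Order $I$ and select its least site on each cycle. Let $\rho_0\subseteq\rho$ and $\rho_0'\subseteq\rho'$ be the marks touching the selected sites, and let $\rho_1,\rho_1'$ be the remaining marks. The square root is at most
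$$\tfrac12\,p_v[\rho]\,p_v[\rho_1']\,p_{v'}[\rho_0]+\tfrac12\,p_{v'}[\rho']\,p_{v'}[\rho_1]\,p_v[\rho_0'].$$
Exchanging $(v,\rho)$ with $(v',\rho')$ shows that the two terms have equal sums. Hence
$$T\le\frac1{|\mathcal U|}\sum p_v[\rho]\,p_v[\rho_1']\,\mu_{\rho_0}(v').\tag{8}$$

Fix $v,\rho,\rho'$ and sum over $v'$. As $\rho\cup\rho'\subseteq E(v')$, the values of $v'$ on $S(\rho_0)$ determine its values on every cycle. Within a cell of $\rho_0$, the values on the $2(r-c)$ sites of $S(\rho_1)$ are therefore prescribed. These sites lie outside $F$. Since $(v',\rho)$ is good, at most $2\varepsilon r$ of them lie in the fixed set of the cell. By (5), the sum of $\mu_{\rho_0}(v')$ is at most
$$\bar p[\rho_0]\,q^{-2(r-c)+6\varepsilon r}\le q^{-2r-c+10\varepsilon r}.$$

Given $v$ and $\rho$, the set $\rho_1'$ determines $\rho'$. Indeed, $\rho\cup\rho_1'$ is a union of $c$ paths, and $\rho_0'$ consists of the marks of $E(v)$ that close them. For fixed $c$, the sum of $p_v[\rho_1']$ over $\rho'$ is thus at most $1/(r-c)!\le q^c/r!$. The sum of $p_v[\rho]$ over $\rho$ is at most $1/r!$. Substituting in (8),
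$$T\le r\,q^{-2r+10\varepsilon r}/(r!)^2=q^{-4r+10\varepsilon r+o(r)}.$$

By (7), $\operatorname{rank}G\ge q^{(2-10\varepsilon-o(1))r}$. Lemma 2.1 now gives $N\ge q^{2-5\varepsilon-o(1)}$, and $\varepsilon$ can be taken arbitrarily small. □

**Theorem 6.1.** *The polytope of the Lee scheme satisfies $\operatorname{ord}\mathcal T_n=n^{2-o(1)}$.*

*Proof.* The upper bound is [10, Theorem 5.1]. For the lower bound, we may assume that there is a lift of order $N-1$ with $N\le n^2$. Put $k=\lfloor4\log_2n\rfloor+1$ and $q=\lfloor n/(5k)\rfloor$.

Let $\mathcal W$ consist of the vectors in $\mathbb Z_q^{I\cup J}$ that are injective on $I$ and on $J$. Its density is at least $(1-\ell/q)^{2\ell}=\exp(-o(\ell))$. We construct $k$ exclusive copies of $\mathcal W$.

Choose two cities $o,o'$ and, among the others, disjoint copies $I_s\cup J_s$ $(s\in[k])$ of the set of sites. Divide $\{2,\dots,2kq+1\}$ into intervals of $q$ integers and allot them, in increasing order, to $J_1,I_1,\dots,J_k,I_k$.

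The distance $\delta(u,u')=\sum_tt\,(X_t)_{uu'}$ is a linear function on $\mathcal T_n$. Impose successively the following conditions, the last two for every city $u$ in a copy:

- $\delta(o,o')=1$;
- $\delta(o,u)=\delta(o',u)+1$;
- $(X_t)_{ou}=0$ for all $t$ outside the interval allotted to $u$.

Each condition makes a valid inequality tight, so we obtain a face $\mathcal G$. At a vertex of $\mathcal G$, rotate and reflect the cycle to put $o$ at $0$ and $o'$ at $1$. Every city in a copy then has its position in its allotted interval. All these positions are below $n/2$, so the distance between two such cities is the absolute difference of their positions.

For $\mathbf w\in\mathcal W^k$, place each city $u$ of copy $s$ at the position $\alpha_u$ in its interval that is congruent to $(w_s)_u$ modulo $q$. Place $o,o'$ at $0,1$ and the remaining cities arbitrarily. This defines a vertex $X(\mathbf w)$ of $\mathcal G$. The functions
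$$y_{s,(i,j,t)}=\sum_{t'\equiv t\ (\mathrm{mod}\ q)}(X_{t'})_{ij}\qquad(i\in I_s,\ j\in J_s)$$
satisfy Definition 4.1(1).

For cities $u,u'$ in different copies, consider
$$1-(X_{\alpha_u})_{ou}-(X_{\alpha_{u'}})_{ou'}+(X_{|\alpha_u-\alpha_{u'}|})_{uu'}.$$
At a vertex of $\mathcal G$, this is zero if neither city has moved from its position in $X(\mathbf w)$. It is also zero if exactly one has moved, because the intervals are disjoint and so the distance between the two cities changes. It is positive if both have moved.

Setting all these functions to zero gives the face $\mathcal G_{\mathbf w}$ of $\mathcal G$ on which at most one copy contains a moved city. This verifies Definition 4.1(2).

Apply Lemma 4.1. The resulting set $\mathcal V$ has density $\exp(-o(\ell))$, and $N^{-4}\ge q^{-9}$ for large $n$. Lemma 6.1 gives $N\ge q^{2-o(1)}=n^{2-o(1)}$. □

### Remarks

1. The lower bounds use only that $\mathcal C_N$ is generated by matrices $xx^T$. They hold for lifts over any cone of order $N$ with this property.

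2. By Corollary 3.1 and Theorem 6.1, describing all distance matrices of a tour requires a polynomially larger order than describing its adjacency matrix alone.

3. For the TSP polytope itself, we have proved optimality of the order $n^{3/2}$ only for lifts with rank-one preimages. We have also not determined the exponent for $\mathcal Q_{p,m}$ outside the range of Theorem 5.1.
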